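# A Short Proof of Convergence for E-COACH Under Reward, Policy, and Advantage Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—An agent that learns from a human trainer rarely knows what kind of feedback it is receiving. Shah, Halpern, Asadi, and Littman (2021) proposed the algorithm E-COACH and argued that it converges under reward, policy, and advantage feedback. We give one short argument for all three. A single perturbation estimate identifies the expected update, shows that the objective is smooth, and accounts for learning within an episode. Convergence follows because the cube of the gradient norm has summable increments. The proof does not use the policy-gradient theorem or any stochastic-approximation theorem. We also make explicit the standard hypotheses that the result needs and correct a constant in an auxiliary bound.

## 1 Introduction

This note concerns E-COACH (Shah et al., 2021), an episodic version of the COACH algorithm of MacGlashan et al. (2017). The main result of Shah et al. is that E-COACH converges when the trainer reports any of the following: 1) the one-step **reward**, 2) whether the action agrees with a target **policy**, or 3) the **advantage** of the action under the agent's current policy. These are their Theorems 1, 3, and 4, and we keep their numbering.

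**Algorithm 1** E-COACH $\langle \pi_\theta,\gamma,(\alpha_k)\rangle$

- $\theta^{(0)}\gets 0$
- **for** episode $k=0,1,2,\ldots$
  - $\theta_0\gets\theta^{(k)}$, $e_0\gets 0$; draw the start state $s_0$
  - **for** $t=0,1,2,\ldots$
    - draw $a_t\sim\pi_{\theta_t}(s_t,\cdot)$; receive $s_{t+1}$ and feedback $f_{t+1}$
    - $e_{t+1}\gets e_t+\nabla\log\pi_{\theta_t}(s_t,a_t)$
    - $\theta_{t+1}\gets\theta_t+\alpha_k\gamma^t e_{t+1}f_{t+1}$
  - $\theta^{(k+1)}\gets\lim_t\theta_t$

The original argument rewrites an episode as a REINFORCE update and then cites the literature for convergence. We work with the trace $e_{t+1}$ directly. For a fixed policy, it is the gradient of the log-probability of the history. It remains a good substitute when the policy moves a little, and one estimate expressing this gives every analytic fact we need. Section 3 contains that estimate and the convergence proof. The other two feedback types then take a paragraph each.

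## 2 Background

Let $\langle \mathcal S,\mathcal A,T,R,\gamma\rangle$ be a Markov decision process (MDP) with $\gamma\in[0,1)$ and a fixed start distribution. The sets $\mathcal S$ and $\mathcal A$ are finite or countable. For a bounded function $f$ on $\mathcal S\times\mathcal A$, put

$$\rho_f(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t f(s_t,a_t)=\sum_s d^\pi(s)\sum_a\pi(s,a)f(s,a),$$

where $d^\pi(s)=\sum_t\gamma^t\,\mathbb P_\pi(s_t=s)$. For $\theta\in\mathbb R^n$, we write $\rho_f(\theta)$ for $\rho_f(\pi_\theta)$. A policy is *optimal for $f$* if it maximizes $\rho_f$ from every start state.

Let $V^\pi$ and $Q^\pi$ be the usual value functions for $R$, and let $A^\pi=Q^\pi-V^\pi$. Under any policy $\pi'$, the quantity $A^\pi(s_t,a_t)$ is the conditional mean of $R(s_t,a_t)+\gamma V^\pi(s_{t+1})-V^\pi(s_t)$ given $(s_t,a_t)$. The $V^\pi$ terms telescope in the discounted sum, leaving the identity of Kakade and Langford (2002):

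$$\rho_{A^\pi}(\pi')=\rho_R(\pi')-\rho_R(\pi).\tag{1}$$

Shah et al. invoke policy-gradient convergence results without listing their hypotheses. We use the standard ones (Zhang et al., 2020, Assumptions 3.1 and 4.1). Section 6 shows that the result is false if either is omitted.

1. The reward is bounded. The score $\nabla\log\pi_\theta(s,a)$ exists, has norm at most $B$, and is $B$-Lipschitz in $\theta$, for all $s,a$. Softmax policies with bounded features are an example.
2. The learning rates are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

As in the original paper, convergence refers to stationary points. We say that E-COACH **converges for $\rho$** if, with probability one, $\nabla\rho(\theta^{(k)})\to0$ and $\rho(\theta^{(k)})$ has a limit. Every limit point of $\theta^{(k)}$ is then stationary. The parameter itself need not have a finite limit, since the objective of a softmax policy on two unequally rewarded actions has no stationary point.

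Constants in $O(\cdot)$ depend only on $B$, $\gamma$, and a bound on the reward function in use. In particular, they do not depend on $k$, $t$, $\theta$, the sample path, or the start distribution.

## 3 E-COACH Under Reward Feedback

In the first scheme, the trainer passes on the reward of the MDP:

$$f_{t+1}=R(s_t,a_t).$$

**Theorem 1:** Under reward feedback, E-COACH converges for $\rho_R$.

### 3.1 E-COACH's Expected Update

**Lemma 1:** Let $f$ be bounded. Then $\rho_f$ is differentiable, and $\nabla\rho_f$ is $O(1)$ and $O(1)$-Lipschitz. Moreover, suppose that step $t$ of an episode computes its action and trace increment from a parameter $\theta_t$ determined by the preceding history. If $\|\theta_t-\theta\|\le\varepsilon$ always holds, then

$$\mathbb E\sum_{t\ge0}\gamma^t e_{t+1}f(s_t,a_t)=\nabla\rho_f(\theta)+O(\varepsilon).\tag{2}$$

**Proof:** Fix $t$. For a history $h=(s_0,a_0,\ldots,s_t,a_t)$, let $p(h)$ be its probability under $\pi_\theta$, and let $q(h)$ be its probability under the moving parameter. Each is a product of $t+1$ action probabilities with the same start and transition probabilities. Hence $\nabla p=p\,\bar e$, where $\bar e(h)=\sum_{i\le t}\nabla\log\pi_\theta(s_i,a_i)$ has norm at most $(t+1)B$. It follows that

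$$\nabla\rho_f(\theta)=\sum_t\gamma^t\sum_h p(h)\,\bar e(h)\,f(s_t,a_t)=O(1).\tag{3}$$

Termwise differentiation is justified by domination. Within unit distance of $\theta$, the gradient of the probability of $h$ has norm at most $(t+1)B\exp((t+1)B)\,p(h)$, which is summable in $h$. The $t$-th term of (3) is $O((t+1)\gamma^t)$ everywhere, which is summable in $t$.

Put $x=(t+1)B\varepsilon$. Assumption 1 gives $\|e_{t+1}-\bar e\|\le x$ and $q\ge p\exp(-x)\ge(1-x)p$. Since $p$ and $q$ both sum to one, $\sum_h|p-q|=2\sum_h(p-q)_+\le2x$. Therefore

$$\sum_h\|q\,e_{t+1}-p\,\bar e\|\le\sum_h q\,\|e_{t+1}-\bar e\|+\sum_h|q-p|\,\|\bar e\|\le x+2x(t+1)B.$$

This is $O((t+1)^2\varepsilon)$. Multiplying by $\gamma^t\sup|f|$ and summing over $t$ proves (2).

Finally, take every $\theta_t$ equal to one vector $\theta'$. By (3), the left side of (2) is then $\nabla\rho_f(\theta')$, so (2) says that the gradient is Lipschitz. $\Box$

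### 3.2 From the Expected Update to Convergence

**Proof of Theorem 1:** Write $\rho=\rho_R$, $\Delta_k=\theta^{(k+1)}-\theta^{(k)}$, and $g_k=\|\nabla\rho(\theta^{(k)})\|$. Let $\mathbb E_k$ denote expectation given the episodes before episode $k$.

Since $\|e_{t+1}\|\le(t+1)B$, the steps of episode $k$ have total length at most $\alpha_kB\sup|R|\sum_t(t+1)\gamma^t=O(\alpha_k)$. Thus $\theta^{(k+1)}$ is well defined, and Lemma 1 with $\varepsilon=O(\alpha_k)$ gives

$$\|\Delta_k\|=O(\alpha_k),\qquad \mathbb E_k\Delta_k=\alpha_k\nabla\rho(\theta^{(k)})+O(\alpha_k^2).\tag{4}$$

We use nothing else about the algorithm. Because $\nabla\rho$ is bounded and Lipschitz, a first-order Taylor expansion yields

$$\mathbb E_k\big[\rho(\theta^{(k+1)})-\rho(\theta^{(k)})\big]=\alpha_kg_k^2+O(\alpha_k^2).\tag{5}$$

Take expectations and sum over $k$. The left side telescopes and $\rho$ is bounded, so $\sum_k\alpha_kg_k^2$ has finite expectation. It is therefore finite almost surely.

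Now let $u_k=g_{k+1}-g_k$, which is $O(\alpha_k)$ by (4) and the Lipschitz bound. Since $g_k=O(1)$,

$$|g_{k+1}^3-g_k^3|=|3g_k^2u_k+(2g_k+g_{k+1})u_k^2|=O(\alpha_kg_k^2+\alpha_k^2).\tag{6}$$

The right side is almost surely summable, so $g_k$ converges. Its limit is zero, because $\sum_k\alpha_kg_k^2<\infty$ while $\sum_k\alpha_k=\infty$.

It remains to show that $\rho(\theta^{(k)})$ converges. Each of its increments is the almost surely summable quantity (5) plus a martingale difference of size $O(\alpha_k)$. The partial sums of these differences form a martingale bounded in $L^2$, and every such martingale converges almost surely. $\Box$

## 4 E-COACH Under Policy Feedback

Policy feedback is itself a reward function, so Theorem 1 applies to it. Shah et al. also bound the true reward lost by a policy that is close to optimal for the substitute reward. We treat that bound first.

### 4.1 E-COACH With a Substitute Reward

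**Theorem 2:** Suppose that every policy optimal for a bounded function $f$ is optimal for $R$. Let $\pi^*$ be optimal for $f$, and let $\pi$ satisfy

$$\sum_s d^{\pi^*}(s)\sum_a|\pi^*(s,a)-\pi(s,a)|\le\delta.$$

With $W=\sup_{s,a}|Q^\pi(s,a)|\le\sup|R|/(1-\gamma)$, we have

$$0\le\rho_R(\pi^*)-\rho_R(\pi)\le W\delta.$$

**Proof:** The lower bound holds because $\pi^*$ is optimal for $R$. By (1) and $V^\pi(s)=\sum_a\pi(s,a)Q^\pi(s,a)$,

$$\rho_R(\pi^*)-\rho_R(\pi)=\sum_s d^{\pi^*}(s)\sum_a\big(\pi^*(s,a)-\pi(s,a)\big)Q^\pi(s,a)\le W\delta.\qquad\Box$$

The original statement defines $W$ from values at the start state alone. That version is false, as Section 6.3 shows.

### 4.2 E-COACH With a Target Policy

The trainer now holds a deterministic target policy $\pi^*$, which takes action $a^*(s)$ in state $s$, and reports

$$f_{t+1}=I(s_t,a_t),\qquad I(s,a)=\mathbf 1\{a=a^*(s)\}.$$

**Theorem 3:** Under policy feedback, E-COACH converges for $\rho_I$. The target $\pi^*$ is the only policy optimal for $I$. Hence, if $\pi^*$ is optimal for $R$, a learned policy within $\delta$ of $\pi^*$ in the sense of Theorem 2 loses at most $W\delta$.

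**Proof:** Convergence is Theorem 1 with reward $I$. From state $s$, the target collects discounted feedback $1/(1-\gamma)$, while a policy $\pi$ collects at most $\pi(s,a^*(s))+\gamma/(1-\gamma)$. So $\pi$ is optimal for $I$ exactly when $\pi=\pi^*$. Theorem 2 with $f=I$ gives the last claim. $\Box$

Closeness to $\pi^*$ is a hypothesis in the original paper as well. It cannot be deduced for a general parameterization: if all scores vanish at $\theta=0$, the agent never moves.

## 5 E-COACH Under Advantage Feedback

In the last scheme, the feedback changes with the agent's policy at every step:

$$f_{t+1}=A^{\pi_{\theta_t}}(s_t,a_t).$$

**Theorem 4:** Under advantage feedback, E-COACH converges for $\rho_R$.

**Proof:** Lemma 1, applied with start state $s$, shows that $V^{\pi_\theta}(s)$ is Lipschitz in $\theta$, uniformly in $s$. Hence

$$A^{\pi_\theta}(s,a)=R(s,a)+\gamma\sum_{s'}T(s'\mid s,a)V^{\pi_\theta}(s')-V^{\pi_\theta}(s)$$

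is uniformly bounded and uniformly Lipschitz in $\theta$. As before, bounded feedback moves the parameter by $O(\alpha_k)$ during episode $k$.

Condition on the earlier episodes, and let $f$ be the fixed function $A^\pi$ with $\pi=\pi_{\theta^{(k)}}$. Then $f_{t+1}=f(s_t,a_t)+O(\alpha_k)$, so

$$\Delta_k=\alpha_k\sum_t\gamma^te_{t+1}f(s_t,a_t)+O(\alpha_k^2).$$

By (1), $\rho_f$ and $\rho_R$ differ by a constant and thus have the same gradient. Lemma 1 therefore gives (4) with $\rho=\rho_R$. The proof of Theorem 1 derived convergence from (4) alone. $\Box$

## 6 The Original Statements

The proofs are now complete. This section relates their formulation to that of Shah et al.

### 6.1 Episodes

The original calculation holds the policy fixed during an episode. Our proofs cover this reading too, with $\varepsilon=0$ in Lemma 1.

Stopping at a goal corresponds to an absorbing state with zero reward and zero feedback. A fixed deadline is handled in the same way, with the clock included in the state and values computed in the resulting MDP. All three convergence claims hold in these cases. The optimality of the target in Theorem 3 concerns feedback that continues forever, as it does in the original.

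One may also keep the infinite-horizon objective and cut episode $k$ after $L_k$ steps. This changes $\Delta_k$ by $O(\alpha_k(L_k+1)\gamma^{L_k})$, so (4) persists if $(L_k+1)\gamma^{L_k}\le\alpha_k$.

### 6.2 The Two Assumptions

*Differentiability alone is not enough.* Take $\gamma=0$, one state, and two actions with rewards $\pm1$. Put $x_k=\sum_{j<k}\alpha_j$. Let the better action have probability $b(\theta)$, where $b:\mathbb R\to[1/4,3/4]$ is smooth and $b(x_k)=b'(x_k)=1/2$ for all $k$. At $x_k$, score times reward equals $1$ for either action. Hence $\theta^{(k)}=x_k$ and $\rho_R'(\theta^{(k)})=1$ for every $k$.

*A constant learning rate is not enough.* Take $\gamma=0$, two equally likely start states, actions $0$ and $1$, and $R(s,a)=I(s,a)=a$. Let action $1$ have probability $(2+\sin\theta)/4$ in one state and $(2+\cos\theta)/4$ in the other. Assumption 1 holds, and the zeros of $\rho_R'=(\cos\theta-\sin\theta)/8$ are more than $3$ apart.

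With a constant rate $\alpha\in(0,1]$, each episode moves $\theta$ by at most $1$. If the gradient tended to zero, $\theta^{(k)}$ would therefore tend to a single zero, and $\Delta_k$ would tend to $0$. But infinitely many episodes begin with action $1$, almost surely. Its feedback is at least $1/4$ under all three schemes, and its score at each zero is nonzero in both states. This is a contradiction.

For any constant rate, summing (5) still gives the following under all three schemes:

$$\frac1K\sum_{k<K}\mathbb E\,g_k^2=O\Big(\frac1{\alpha K}+\alpha\Big).$$

### 6.3 The Constant in Theorem 2

Shah et al. state Theorem 2 with $W_0=\max_\pi|V^\pi(s_0)|$, but their proof uses $W_0$ to bound $Q^\pi$ at every state. To see that the statement fails, let $\gamma=1/2$, and let $s_0$ lead to $s_1$ and then to an absorbing state. The only choice is at $s_1$, between rewards $+1$ and $-1$, and all other rewards are zero. Take $f=R$.

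Here $W_0=1/2$. A policy that errs with probability $\eta>0$ has $\delta=\eta$ and loses $\eta>W_0\delta$. Our constant is $W=1$, for which the bound is an equality.

## 7 Comparison With Other Proofs

### 7.1 The Reduction to REINFORCE

Shah et al. reorder a double sum to obtain the REINFORCE update (Williams, 1992). They then apply the policy-gradient theorem (Sutton et al., 2000) and cite a convergence result. For advantage feedback, they repeat the calculation, cancel future advantages, and use a baseline identity. For Theorem 2, they compare a sequence of hybrid policies.

Here (3) replaces the reduction to REINFORCE, and (1) replaces both the advantage calculation and the hybrid argument. Reading (1) as a change of reward is potential-based shaping (Ng et al., 1999), a view of the advantage also used by Schulman et al. (2016).

### 7.2 Policy-Gradient Analyses

Formula (3) is the classical likelihood-ratio formula; see Baxter and Bartlett (2001) and Yuan et al. (2022). For a policy held fixed while sampling, Zhang et al. (2020) give a complete convergence proof, with separate arguments for smoothness and unbiasedness. Updating at every step calls for a further comparison with a frozen policy. Marbach and Tsitsiklis (2001) carry out such an analysis for an average-reward algorithm. Lemma 1 merges these three tasks, because a second fixed parameter is a special case of a moving one.

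### 7.3 Stochastic-Approximation Arguments

Summing (5) is standard. The passage from $\sum_k\alpha_kg_k^2<\infty$ to $g_k\to0$ is usually made by studying crossings between two levels, as in Bertsekas and Tsitsiklis (2000) and, for policy gradients, Kar et al. (2026). It can also be delegated to a lemma of Alber et al. (1998), as in Li and Orabona (2019). The single line (6) replaces that step. It is a discrete form of the device Tao (1997) used to show that a square-integrable function with bounded derivative tends to zero.

## 8 Conclusion

We proved that E-COACH converges almost surely under reward, policy, and advantage feedback, whether the policy changes after each step or only after each episode. The proof consists of the telescoping identity (1), the perturbation estimate (2), and the summations of (5) and (6). As in the original paper, the guarantee is stationarity, and near-optimality under policy feedback is conditional on the learned policy being close to the target.

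## References

Alber, Y. I., Iusem, A. N., and Solodov, M. V. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming*, 81, 1998.

Baxter, J. and Bartlett, P. L. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15, 2001.

Bertsekas, D. P. and Tsitsiklis, J. N. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Kar, A., Chandak, S., Singh, R., Sinhahajari, S., Moulines, E., Bhatnagar, S., and Bambos, N. Policy gradient methods for non-Markovian reinforcement learning. arXiv:2605.10816, 2026.

Li, X. and Orabona, F. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

MacGlashan, J., Ho, M. K., Loftin, R., Peng, B., et al. Interactive learning from policy-dependent human feedback. *ICML*, 2017.

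Marbach, P. and Tsitsiklis, J. N. Simulation-based optimization of Markov reward processes. *IEEE Transactions on Automatic Control*, 46(2), 2001.

Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

Schulman, J., Moritz, P., Levine, S., Jordan, M. I., and Abbeel, P. High-dimensional continuous control using generalized advantage estimation. *ICLR*, 2016.

Shah, I., Halpern, D., Asadi, K., and Littman, M. L. Convergence of a human-in-the-loop policy-gradient algorithm with eligibility trace under reward, policy, and advantage feedback. arXiv:2109.07054, 2021.

Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *Advances in Neural Information Processing Systems 12*, 2000.

Tao, G. A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control*, 42(5), 1997.

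Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

Yuan, R., Gower, R. M., and Lazaric, A. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

Zhang, K., Koppel, A., Zhu, H., and Başar, T. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM Journal on Control and Optimization*, 58(6), 2020. Numbering follows arXiv:1906.08383.
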